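# The Minimax Total Damage of Sparse Integrity Attacks on Large Homogeneous Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamical process is observed by $m$ identical sensors with independent Gaussian noise of known covariance. An unknown fixed set of at most $\varepsilon m$ sensors reports arbitrary values, where $\varepsilon<1/2$ is known. For a single scalar reading, Huber showed that the smallest worst-case bias is $b_\varepsilon=\Phi^{-1}\big(\tfrac1{2(1-\varepsilon)}\big)$. We prove that the same number governs an entire real-time estimation task.

For every $b>b_\varepsilon$ we construct a causal fusion rule whose squared whitened errors, summed over all $T$ time steps and all $l$ outputs, stay below $b^2$. This holds with probability $1-\delta$ when $m\ge c_0(lT+\log(1/\delta))$, where $c_0$ depends only on $\varepsilon$ and $b$. No rule, causal or not, achieves a constant below $b_\varepsilon$ uniformly over trajectories. Without attacks, and with the same $m$ and probability, the rule returns the sensor average at every step, so the Kalman filter is recovered exactly. Sharp bounds on the cumulative state error in such networks follow. The rule is not claimed to be computationally efficient.

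## 1. Introduction

The sensors of a cyber-physical system are hard to protect, and a captured sensor can report anything. Han, Mo and Xie [1] studied this threat for $m$ homogeneous sensors, $p$ of which are compromised. They split the Kalman filter into local estimates and fuse them by convex optimization. Their estimator has bounded error when $2p<m$, and without attacks it equals the Kalman estimate with some probability. A penalty parameter trades one property against the other.

Two questions remain. How much damage is unavoidable, whatever the estimator? And must Kalman optimality be sacrificed to reach that level?

We answer both for large networks, measuring the damage accumulated over the whole horizon. A memoryless fusion rule such as the median can be biased again at every step. An estimator that remembers the record of each sensor can do better, because the same sensors must tell all the lies. The difficulty is that it has to commit to each estimate before it sees the readings that would expose them.

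*Related Work*: Secure estimation for noiseless systems was developed in [2], and the decomposition of [1] was extended to heterogeneous sensors in [3]. Nakahira and Mo [4] bound worst-case errors under bounded noise. Mishra et al. [5] obtain the optimal long-run average error for a fixed network and an attacker who does not know future noise. Chen et al. [6] treat corruptions at random time steps.

The one-step problem belongs to robust statistics. Huber [7] proved that the median has minimax bias in one dimension, and He and Simpson [8] extended his lower bound. The multivariate upper bounds we know lose a constant factor even when all data are available at once. The factor is about $2$ for projection estimates [9], and $\sqrt2$ as $\varepsilon\to0$ for the estimator of Diakonikolas et al. [10].

The closest work is that of Kane, Diakonikolas, Xiao and Liu [11], who introduced online robust mean estimation with a fixed set of malicious sensors. They give an efficient algorithm that loses a factor $\log T$ against offline estimation. For product distributions they also give inefficient algorithms whose error does not depend on $T$. These results hold up to constant factors and do not determine whether causality has a price.

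Our main result is that it has none, for Gaussian noise of known covariance, known $\varepsilon<1/2$, and $m$ at least a sufficiently large multiple of $lT$. **The total damage over the horizon can be held arbitrarily close to the damage that is unavoidable in one scalar reading.** The same rule recovers the Kalman filter with high probability when there is no attack.

The proof rests on an interpolation lemma for the hypotheses that the attacker can still sustain. Its test functions come from Eldan's stochastic localization [12]. Its potential was suggested by Bobkov's work on the Gaussian isoperimetric profile [13]. The maximum principle argument is in the tradition of convexity proofs for parabolic equations [14].

Section 2 states the problem and defines the rule. Section 3 proves the matching sufficient and necessary conditions. Section 4 treats the state estimate, Section 5 gives a numerical example, and Section 6 concludes.

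*Notations*: $|u|$ is the Euclidean norm, $u[j]$ is the $j$th entry, and $u^j$ is the vector of the first $j$ entries. $\|L\|$ is the spectral norm. $\Phi$ is the standard normal distribution function, and $g$ denotes a standard normal scalar. Throughout, $\delta\in(0,1)$.

## 2. Problem Setup

### 2.1 System Model

The plant and the sensors are
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=Cx(k)+\nu_i(k),$$
where $x(k)\in\mathbb R^n$, $y_i(k)\in\mathbb R^l$, $i=1,\dots,m$, and measurements are taken at $k=1,\dots,T$. The $\nu_i(k)$ are independent $\mathcal N(0,R)$ vectors, with $R\succ0$ known. No assumption on the state trajectory is made until Section 4.

### 2.2 Attack Model

Fix $\varepsilon\in(0,1/2)$ and put $p=\lfloor\varepsilon m\rfloor$.

**Definition 1 ($(p,m)$-sparse attack).** The attacker selects a set $\mathcal I$ of at most $p$ sensors, independently of the measurement noise. The estimator receives $z_i(k)=y_i(k)$ for $i\notin\mathcal I$. For $i\in\mathcal I$ the values $z_i(k)$ are arbitrary. They may depend on all states and noises, including future ones.

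**Definition 2 (Total damage).** A causal fusion rule computes an estimate $\hat y(k)$ of $Cx(k)$ from the data received up to time $k$. Its total damage is
$$J_T=\sum_{k=1}^T\big|R^{-1/2}(\hat y(k)-Cx(k))\big|^2 .$$

Put $d=lT$. Stack the vectors $R^{-1/2}Cx(k)$ in time order into $\theta\in\mathbb R^d$. Likewise stack $R^{-1/2}z_i(k)$ into $Z_i$, $R^{-1/2}\nu_i(k)$ into $G_i$, and $R^{-1/2}\hat y(k)$ into $\hat\theta$. The $G_i$ are independent $\mathcal N(0,I_d)$ vectors, and
$$Z_i=\theta+G_i\quad(i\notin\mathcal I),\qquad J_T=|\hat\theta-\theta|^2 .$$
Our rule computes $\hat\theta[j]$ from $Z_1^j,\dots,Z_m^j$ only, so it is causal.

### 2.3 A Robust Estimator

Let $b_\varepsilon=\Phi^{-1}\big(\tfrac1{2(1-\varepsilon)}\big)$ and fix $b>b_\varepsilon$. Choose $\tau_*\in(0,1)$ and $\gamma$ such that
$$\frac1{1-\varepsilon}<\gamma<2\Phi(b\sqrt{\tau_*}).$$
For $a\in\mathbb R$, $|r|\le b$ and $0\le\tau\le\tau_*$, define
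$$\psi(a,\tau)=\log\mathbb E\exp\Big(b\,\big|a+\sqrt{\tau_*-\tau}\,g\big|-\tfrac12\tau_*b^2\Big),$$
$$E(r,\tau)=\inf_{a\in\mathbb R}\{\psi(a,\tau)-ra\}+\tfrac12\tau r^2 .$$

Proposition 1 below shows that $E$ is continuous and $E(0,0)>\log\gamma$. Hence there is $r_*\in(0,b)$ with $E(r,0)>\log\gamma$ on $[0,r_*]$. Put
$$\kappa=4b+1,\qquad \lambda_*=(9b^2+3)/r_* .$$
Choose $\eta\in(0,1)$ so small that, with $\alpha=1/((1-\varepsilon)(1-\eta))$,
$$\alpha+\eta\le\gamma,\qquad \eta\cosh(\kappa\lambda_*)\le1. \tag{1}$$
All these constants depend only on $\varepsilon$ and $b$.

A *test* of level $j$ is a pair $(a,S)$, where $a\in\mathbb R^j$ and $S\succeq0$ is a $j\times j$ matrix with $\operatorname{tr}S\le\tau_*$. Let $h_{a,S}$ be the density of $\mathcal N(a,I-S)$ with respect to $\mathcal N(0,I)$. For a proposed estimate $c\in\mathbb R^j$, put
$$U_c(a,S)=\frac\alpha m\sum_{i=1}^m h_{a,S}(Z_i^j-c)+\eta\,e^{-\kappa^2\operatorname{tr}S/2}\cosh(\kappa|a|). \tag{2}$$

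**Definition 3 (Threats and safety).** Let $v\in\mathbb R^j$ with $|v|\le4b$, and let $r\in[0,b]$. The pair $(v,r)$ is *supported* at $c$ if every test of level $j$ satisfies
$$\log U_c(a,S)\ \ge\ v^\top a-\tfrac12v^\top Sv+E(r,\operatorname{tr}S). \tag{3}$$
A supported pair with $|v|\ge r$ is a *threat*. The point $c$ is *safe* if there is no threat at $c$.

**The rule.** Suppose $\hat\theta^{j-1}$ has been issued. Let $\mathrm{med}_j$ be the lower median of $Z_1[j],\dots,Z_m[j]$. Call $t$ *acceptable* if $|t-\mathrm{med}_j|\le2b$ and $(\hat\theta^{j-1},t)$ is safe.

1. If the average of $Z_1[j],\dots,Z_m[j]$ is acceptable, take it as $\hat\theta[j]$.
2. Otherwise take the first acceptable number in a fixed enumeration of the rationals.
3. If there is none, take $\mathrm{med}_j$.

The rule does not use the horizon $T$ or the plant dynamics.

**Remark 1.** Informally, a threat is a candidate $c+v$ for the true output sequence, against which we have already made an error of at least $r$. The term $E$ measures the reserve of unexposed sensors that the attacker needs in order to raise that error to $b$. Inequality (3) says that the data leave room for both the candidate and this reserve.

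## 3. Robust Analysis

The task is to show that a safe estimate can be extended by one more entry. We first collect the properties of $E$ and $U_c$.

**Proposition 1.**

(i) $E$ is continuous on $[-b,b]\times[0,\tau_*]$.

(ii) $E(0,0)=\log\big(2\Phi(b\sqrt{\tau_*})\big)$, $\;E(b,\tau)=0$, and $E(r,\tau_*)=\tfrac12\tau_*(r^2-b^2)$.

(iii) For $u\in\mathbb R^2$ with $|u|<b$ and for $\tau<\tau_*$, there is $q=q(u,\tau)>0$ such that
$$\partial_\tau E(|u|,\tau)=-\frac q2,\qquad \nabla_u^2E(|u|,\tau)\succeq\Big(\tau-\frac1q\Big)I .$$
In particular, $E$ is nonincreasing in $\tau$.

*Proof.* (i) The function $\psi$ is $b$-Lipschitz in $a$. For $\tau<\tau'$,
$$e^{\psi(a,\tau)}=\mathbb E\,e^{\psi(a+\sqrt{\tau'-\tau}\,g,\ \tau')}.$$
Hence $|\psi(a,\tau)-\psi(a,\tau')|\le\log\mathbb Ee^{b\sqrt{\tau'-\tau}|g|}$ for all $a$. So $E$ is finite and continuous in $\tau$, uniformly in $r$. For fixed $\tau$, the infimum defining $E$ is concave and upper semicontinuous on $[-b,b]$, hence continuous.

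(ii) Since $\psi$ is even and convex in $a$, we have $E(0,0)=\psi(0,0)=\log(2\Phi(b\sqrt{\tau_*}))$. Dropping the absolute value gives $\psi(a,\tau)\ge ba-\tau b^2/2$, and the difference tends to $0$ as $a\to\infty$. Thus $E(b,\tau)=0$. The last identity follows from $\psi(a,\tau_*)=b|a|-\tau_*b^2/2$.

(iii) For $\tau<\tau_*$, the function $V=e^\psi$ is smooth and satisfies
$$V_\tau+\tfrac12V_{aa}=0,\qquad |V_a|<bV,\qquad V_{aa}\ge b^2V.$$
Therefore $\psi_{aa}>0$ and $\psi_\tau=-\frac12(\psi_{aa}+\psi_a^2)$. Moreover, $\psi_a$ maps $\mathbb R$ onto $(-b,b)$.

We claim that
$$a\,\psi_{aa}\le\psi_a\qquad(a\ge0). \tag{4}$$
Put $s=\tau_*-\tau$, $f(y)=e^{by-y^2/(2s)}$ and $\bar f(y)=\int_y^\infty f$. Differentiating under the expectation and then integrating by parts gives
$$\psi_a=b\,\frac{\int_0^\infty\sinh(ay/s)f(y)\,dy}{\int_0^\infty\cosh(ay/s)f(y)\,dy}
=\frac{ab}s\cdot\frac{\int_0^\infty\cosh(ay/s)\bar f(y)\,dy}{\int_0^\infty\cosh(ay/s)f(y)\,dy}.$$
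The last quotient is the mean of the decreasing function
$$\frac{\bar f(y)}{f(y)}=\int_0^\infty e^{bt-(2yt+t^2)/(2s)}dt$$
under the law on $(0,\infty)$ with density proportional to $\cosh(ay/s)f(y)$. These laws increase in likelihood ratio order with $a\ge0$. So $\psi_a/a$ is nonincreasing on $(0,\infty)$, which is (4).

Now let $B=E-\tau r^2/2$ and $r=|u|$. Let $a$ solve $\psi_a(a,\tau)=r$, and put $q=\psi_{aa}(a,\tau)$. The function $B$ is smooth and even in $r\in(-b,b)$, with
$$B_\tau=-\tfrac12(q+r^2),\qquad B_r=-a,\qquad B_{rr}=-1/q .$$
The Hessian of $u\mapsto B(|u|,\tau)$ has eigenvalues $-1/q$ and $-a/r$, both equal to $-1/q$ at $u=0$. By (4), $-a/r\ge-1/q$. Adding back $\tau|u|^2/2$ proves both formulas. Monotonicity in $\tau$ extends to the closed domain by (i). ∎

**Proposition 2.**

(i) $h_{a,S}(v+y)=e^{v^\top a-v^\top Sv/2}\,h_{a-Sv,S}(y)$.

(ii) For a unit vector $e$, the function $\Psi(\lambda,s)=\log U_c(a+\lambda e,\,S+see^\top)$ satisfies
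$$\Psi_s\le-\tfrac12(\Psi_{\lambda\lambda}+\Psi_\lambda^2).$$

(iii) Every supported pair has $r>r_*$.

(iv) If $(v,r)$ is supported at $c\in\mathbb R^j$, then $(v^{j-1},r)$ is supported at $c^{j-1}$.

(v) The set of $(Z,c,v,r)$ such that $(v,r)$ is a threat at $c$ for the data $Z$ is closed.

*Proof.* (i) Complete the square.

(ii) A Gaussian density solves the heat equation, so each term of the sum in (2) is annihilated by $\partial_s+\frac12\partial_\lambda^2$. The Hessian of $\cosh(\kappa|a|)$ is at most $\kappa^2\cosh(\kappa|a|)I$, so this operator is nonpositive on the last term. Thus $(\partial_s+\frac12\partial_\lambda^2)e^\Psi\le0$.

(iii) The test $(0,0)$ gives $E(r,0)\le\log(\alpha+\eta)\le\log\gamma$.

(iv) Pad the tests of level $j-1$ with zeros.

(v) For each test, both sides of (3) are continuous. ∎

Since $(v,r)$ ranges over a compact set, (v) shows that safety is an open condition on $(Z,c)$. In particular, the rule is Borel measurable.

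The next lemma is the core of the argument.

**Lemma 1 (Interpolation).** Let $(v_0,r_0)$ and $(v_1,r_1)$ be supported at $c$, with $D=|v_1-v_0|>0$. Let $u_0,u_1\in\mathbb R^2$ satisfy
$$|u_0|=r_0,\qquad|u_1|=r_1,\qquad|u_1-u_0|=\rho D\quad\text{with }0<\rho\le1 .$$
For $\sigma\in[0,1]$ put $v_\sigma=(1-\sigma)v_0+\sigma v_1$ and $u_\sigma=(1-\sigma)u_0+\sigma u_1$. Then every test with $\operatorname{tr}S\le\rho^2\tau_*$ satisfies
$$\log U_c(a,S)\ge v_\sigma^\top a-\tfrac12v_\sigma^\top Sv_\sigma+E\big(|u_\sigma|,\operatorname{tr}S/\rho^2\big). \tag{5}$$
In particular, if $\rho=1$ then $(v_\sigma,|u_\sigma|)$ is supported at $c$.

*Proof.* Write $\tau=\operatorname{tr}S/\rho^2$ and $e=(v_1-v_0)/D$. Let $\Delta(\sigma,a,S)$ be the left side of (5) minus the right side. Note that
$$e^\top Se\le\operatorname{tr}S=\rho^2\tau. \tag{6}$$

We first check the boundary. If $\sigma\in\{0,1\}$, then $\Delta\ge0$ by (3), because $\tau\ge\operatorname{tr}S$ and $E$ is nonincreasing in $\tau$. If $\tau=\tau_*$, Proposition 1(ii) and (6) give
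$$\Delta_{\sigma\sigma}=D^2(e^\top Se-\rho^2\tau_*)\le0 .$$
So $\Delta$ is concave in $\sigma$, and again $\Delta\ge0$.

Suppose that $\Delta<0$ somewhere. Then $\Delta+\zeta(\tau_*-\tau)$ is negative somewhere for a small $\zeta>0$. This function is continuous. It tends to $+\infty$ as $|a|\to\infty$, uniformly in $(\sigma,S)$, because $\log U_c\ge\kappa|a|-\text{const}$ and $|v_\sigma|\le4b<\kappa$. It therefore attains a negative minimum. At the minimizer $\Delta<0$, so $0<\sigma<1$ and $\tau<\tau_*$. Also $|u_\sigma|<b$, since $u_0\ne u_1$. Let $q=q(u_\sigma,\tau)$.

Perturb the minimizer by varying $\sigma$ and by replacing $(a,S)$ with $(a+\lambda e,S+see^\top)$, where $s\ge0$ is small. Let $\Psi$ be as in Proposition 2(ii). The first-order condition in $\lambda$ is
$$\Psi_\lambda=v_\sigma^\top e .$$
The Hessian in $(\sigma,\lambda)$ is positive semidefinite. Its entries are $\Delta_{\lambda\lambda}=\Psi_{\lambda\lambda}$, $\Delta_{\sigma\lambda}=-D$ and, by Proposition 1(iii) and (6),
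$$\Delta_{\sigma\sigma}\le D^2e^\top Se-\rho^2D^2\Big(\tau-\frac1q\Big)\le\frac{\rho^2D^2}q .$$
Since $\Delta_{\lambda\lambda}\ge0$ and $\Delta_{\sigma\sigma}\Delta_{\lambda\lambda}\ge D^2$, we obtain $\Psi_{\lambda\lambda}\ge q/\rho^2$. Proposition 2(ii) now gives
$$\Delta_s=\Psi_s+\tfrac12(v_\sigma^\top e)^2+\frac q{2\rho^2}\le-\tfrac12\Psi_{\lambda\lambda}+\frac q{2\rho^2}\le0 .$$
Hence the $s$-derivative of $\Delta+\zeta(\tau_*-\tau)$ is at most $-\zeta/\rho^2<0$. This contradicts minimality. ∎

**Lemma 2 (All threats lie on one side).** Let $c\in\mathbb R^j$, and suppose that $c^{j-1}$ is safe. Then no threat at $c$ has $v[j]=0$, and no two threats at $c$ have last entries of opposite signs.

*Proof.* By Proposition 2(iv), a threat with $v[j]=0$ restricts to a threat at $c^{j-1}$. This proves the first assertion.

Suppose that $(v_0,r_0)$ and $(v_1,r_1)$ are threats with $v_0[j]<0<v_1[j]$, and put $D=|v_1-v_0|$. Their restrictions are supported at the safe point $c^{j-1}$, so $|v_0^{j-1}|<r_0$ and $|v_1^{j-1}|<r_1$. The vector $\bar v=(v_0^{j-1},0)$ satisfies $|v_1-\bar v|\le D$. Therefore
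$$r_1\le|v_1|\le|\bar v|+D<r_0+D .$$
By symmetry, $|r_1-r_0|<D$. There are two cases.

*Case $D\ge r_0+r_1$.* Take $u_0=(-r_0,0)$, $u_1=(r_1,0)$ and $\rho=(r_0+r_1)/D\in(0,1]$. Choose $\sigma$ with $u_\sigma=0$. For the test $(0,0)$, inequality (5) reads $\log(\alpha+\eta)\ge E(0,0)$. This contradicts (1), since $E(0,0)>\log\gamma$.

*Case $D<r_0+r_1$.* There is a triangle with sides $r_0,r_1,D$, so Lemma 1 applies with $\rho=1$. Choose $\sigma$ with $v_\sigma[j]=0$. The pair $(v_\sigma,|u_\sigma|)$ is supported, and
$$\begin{aligned}|u_\sigma|^2&=(1-\sigma)r_0^2+\sigma r_1^2-\sigma(1-\sigma)D^2\\&\le(1-\sigma)|v_0|^2+\sigma|v_1|^2-\sigma(1-\sigma)D^2=|v_\sigma|^2 .\end{aligned}$$
It is thus a threat with last entry zero, which we have excluded. ∎

The remaining lemma controls the benign noise. The trace constraint on the tests is what keeps the required number of sensors linear in $d$.

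**Lemma 3.** For all $a_0,M,\zeta>0$ there is $c_1=c_1(\tau_*,a_0,M,\zeta)$ with the following property. If $N\ge c_1(d+\log(1/\delta))$, then with probability at least $1-\delta$,
$$\Big|\frac1N\sum_{i=1}^N\min\{h_{a,S}(G_i),M\}-\mathbb E\min\{h_{a,S}(G_1),M\}\Big|\le\zeta$$
for all tests of level $d$ with $|a|\le a_0$. By padding with zeros, the same holds at all lower levels.

*Proof.* Write $\log h_{a,S}(y)=-\frac12y^\top\Lambda y+\beta^\top y+\beta_0$, where
$$\Lambda=(I-S)^{-1}-I\succeq0,\quad\beta=(I-S)^{-1}a,\quad\beta_0=-\tfrac12a^\top\beta-\tfrac12\log\det(I-S).$$
We have $\operatorname{tr}\Lambda\le\tau_*/(1-\tau_*)$, $|\beta|\le a_0/(1-\tau_*)$ and $1-\tau_*\le\det(I-S)\le1$. So $\operatorname{tr}\Lambda$, $|\beta|$ and $|\beta_0|$ are bounded independently of $d$.

The map $t\mapsto\min\{e^t,M\}$ is $M$-Lipschitz. By symmetrization and the contraction inequality [15, Theorem 4.12], the expected supremum of the deviation is at most a constant times
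$$\mathbb E\Big\|\frac1N\sum_i\epsilon_iG_iG_i^\top\Big\|+\mathbb E\Big|\frac1N\sum_i\epsilon_iG_i\Big|+N^{-1/2},$$
where the $\epsilon_i$ are independent random signs. The second term is at most $\sqrt{d/N}$. The first is at most
$$2\,\mathbb E\Big\|\frac1N\sum_iG_iG_i^\top-I\Big\|+N^{-1/2},$$
which is $O(\sqrt{d/N})$ for $N\ge d$ [16, Theorem 4.7.1]. By the bounded differences inequality, the supremum exceeds its mean by more than $M\sqrt{\log(1/\delta)/(2N)}$ with probability at most $\delta$. ∎

We can now prove the main result.

**Theorem 1 (Sufficient condition).** In the model of Section 2, let $b>b_\varepsilon$. There is $c_0=c_0(\varepsilon,b)$ such that the following holds whenever
$$m\ge c_0\big(lT+\log(1/\delta)\big). \tag{7}$$
For each set $\mathcal I$ with $|\mathcal I|\le\varepsilon m$, there is an event of probability at least $1-\delta$, determined by the benign measurement noise alone, on which the rule satisfies
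$$J_T<b^2$$
for every state trajectory and every attack on $\mathcal I$.

*Proof.* *Step 1: the event.* Let $N=m-|\mathcal I|\ge(1-\varepsilon)m$ and $a_0=\kappa^2/2+\log(2/\eta)+4b$. We require two properties.

(a) $\frac1N\sum_{i\notin\mathcal I}h_{a,S}(G_i)\ge1-\eta$ for all tests with $|a|\le a_0$.

(b) For every $j\le d$, more than $m/2$ benign sensors have $G_i[j]\le b$, and more than $m/2$ have $G_i[j]\ge-b$.

A Gaussian integration gives $\mathbb Eh_{a,S}(G_1)=1$ and
$$\mathbb Eh_{a,S}(G_1)^2=\det(I-S^2)^{-1/2}e^{a^\top(I+S)^{-1}a}\le(1-\tau_*)^{-1/2}e^{a_0^2}.$$
Let $M$ be $2/\eta$ times the last bound. Then $\mathbb E\min\{h_{a,S}(G_1),M\}\ge1-\eta/2$, and (a) follows from Lemma 3 with $\zeta=\eta/2$. Since $(1-\varepsilon)\Phi(b)>1/2$, property (b) follows from Hoeffding's inequality and a union bound. For $c_0$ large, both hold with probability at least $1-\delta$. By (b), $|\mathrm{med}_j-\theta[j]|\le b$ for every $j$.

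*Step 2: the truth is supported.* Let $c\in\mathbb R^j$ be such that $v=\theta^j-c$ satisfies $|v|\le4b$. We claim that $(v,b)$ is supported at $c$. Put $\ell=v^\top a-\frac12v^\top Sv$. Since $E(b,\cdot)=0$, we must show that $U_c(a,S)\ge e^\ell$.

If $|a|\le a_0-4b$, then $|a-Sv|\le a_0$. Keeping only the benign terms of (2), and using Proposition 2(i) and (a), we get
$$U_c(a,S)\ge\alpha\frac Nm(1-\eta)e^\ell\ge e^\ell .$$
If $|a|>a_0-4b$, the last term of (2) is at least
$$\frac\eta2e^{-\kappa^2/2+(4b+1)|a|}\ge e^{4b|a|}\ge e^\ell .$$

*Step 3: induction.* We show that $\hat\theta^j$ is safe and $|\theta^j-\hat\theta^j|<b$ for $j=0,\dots,d$. For $j=0$ a threat would have $r=0$, which Proposition 2(iii) excludes.

Assume the statement for $j-1$. Let $\mathcal K=[\mathrm{med}_j-2b,\mathrm{med}_j+2b]$. For $t\in\mathcal K$ put $c(t)=(\hat\theta^{j-1},t)$ and $v(t)=\theta^j-c(t)$. Then $|v(t)|\le\sqrt{10}\,b<4b$, so $(v(t),b)$ is supported at $c(t)$ by Step 2.

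Let $\mathcal K_+$ be the set of $t\in\mathcal K$ such that some threat at $c(t)$ has a nonnegative last entry. Define $\mathcal K_-$ in the same way with a nonpositive last entry. Both sets are closed, by Proposition 2(v) and compactness. They are disjoint by Lemma 2.

At the left endpoint of $\mathcal K$ we have $v(t)[j]\ge b$. So $(v(t),b)$ is a threat, and this endpoint lies in $\mathcal K_+$. Likewise the right endpoint lies in $\mathcal K_-$. Since $\mathcal K$ is connected, $\mathcal K\setminus(\mathcal K_+\cup\mathcal K_-)$ is a nonempty open set. Thus an acceptable rational exists, and the rule selects an acceptable $t$.

At this $t$ the point $c(t)$ is safe. The pair $(v(t),b)$ is supported but is not a threat, so $|v(t)|<b$. This completes the induction, and $j=d$ gives $J_T<b^2$. ∎

**Remark 2.** The event in Theorem 1 does not involve the trajectory. The theorem therefore holds for nonlinear plants and in closed loop. Any guarantee for one noise-free sensor with an additive disturbance of whitened energy at most $b^2$ transfers to the attacked network.

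**Remark 3.** When all output sequences are possible, the linear growth of (7) in $lT$ cannot be avoided. Even without attacks, estimating an arbitrary $\theta\in\mathbb R^d$ costs a squared error of order $d/m$.

The converse is the two-point argument of [7, 8], adapted to a hard limit on the number of attacked sensors.

**Theorem 2 (Necessary condition).** Let $0<b<b_\varepsilon$ and $\varepsilon_b=1-1/(2\Phi(b))<\varepsilon$. Consider two trajectories whose whitened outputs satisfy $|\theta_1-\theta_0|\le2b$, and assign to them any target vectors $t_0,t_1$. For every estimator $\hat t$, causal or not, there are $h\in\{0,1\}$ and a $(p,m)$-sparse attack on trajectory $h$ such that
$$\Pr\Big(|\hat t-t_h|\ge\tfrac12|t_1-t_0|\Big)\ge\tfrac12-e^{-2m(\varepsilon-\varepsilon_b)^2}.$$
In particular, taking $t_h=\theta_h$ and $|\theta_1-\theta_0|=2b$ gives $J_T\ge b^2$ with at least this probability.

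*Proof.* Let $\varphi_h$ be the density of $\mathcal N(\theta_h,I)$. Then
$$\int\max(\varphi_0,\varphi_1)=2\Phi(|\theta_1-\theta_0|/2)\le\frac1{1-\varepsilon_b}.$$
So the density $f$ proportional to $\max(\varphi_0,\varphi_1)$ can be written as $(1-\varepsilon_b)\varphi_h+\varepsilon_bf_h$, with $f_h$ a density, for both values of $h$.

On trajectory $h$, the attacker marks each sensor independently with probability $\varepsilon_b$. It replaces the marked records by independent draws from $f_h$, unless more than $p$ are marked, in which case it does nothing. By Hoeffding's inequality, the law of the data is within total variation distance $e^{-2m(\varepsilon-\varepsilon_b)^2}$ of $f^{\otimes m}$.

The two events $\{|\hat t-t_h|\ge|t_1-t_0|/2\}$ cover the sample space. One of them has probability at least $1/2$ under $f^{\otimes m}$. ∎

## 4. Performance Analysis

We now pass from the fused output to the state estimate.

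### 4.1 Without attacks

Let the initial state be Gaussian and let $w(k)\sim\mathcal N(0,Q)$ be white, all independent of each other and of the measurement noise, as in [1]. The Kalman estimate $\hat x_{KF}$ then depends on the data only through the sensor averages. Define $\hat x$ by feeding $\hat y(k)$ to the same filter in place of the average.

**Theorem 3.** Let $b>b_\varepsilon$. After enlarging $c_0(\varepsilon,b)$, the following holds under (7). If no sensor is attacked, then with probability at least $1-\delta$,
$$\hat y(k)=\frac1m\sum_{i=1}^my_i(k)\quad\text{and}\quad\hat x(k)=\hat x_{KF}(k)\qquad\text{for all }k\le T.$$

*Proof.* Let $\bar G=m^{-1}\sum_iG_i$. For a unit vector $e$ and $|\lambda|\le\lambda_*+b$, the function $h_{\lambda e,\tau_*ee^\top}$ is bounded by
$$M=(1-\tau_*)^{-1/2}e^{(\lambda_*+b)^2/(2\tau_*)}.$$
By Lemma 3 with $\zeta=1$, Gaussian concentration and Hoeffding's inequality, the following hold together with probability at least $1-\delta$:

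- all these functions have empirical mean at most $2$ on $G_1,\dots,G_m$;
- $|\bar G|\le\min\{b,1/(2\lambda_*)\}$;
- property (b) from the proof of Theorem 1.

In particular, each average is within $2b$ of the corresponding median. It remains to show that $c=\theta^j+\bar G^j$ is safe for every $j$.

Suppose that $(v,r)$ is a threat at $c$. Then $|v|\ge r>r_*$. Take $e=v/|v|$, $a=\lambda_*e$ and $S=\tau_*ee^\top$. By Proposition 1(ii), the right side of (3) is
$$\lambda_*|v|-\tfrac12\tau_*|v|^2+\tfrac12\tau_*(r^2-b^2)\ge\lambda_*r_*-9b^2=3 .$$
On the other hand, $Z_i^j-c=G_i^j-\bar G^j$, and $a+S\bar G^j=\lambda e$ with $|\lambda|\le\lambda_*+b$. Proposition 2(i), condition (1) and $\alpha<2$ give
$$U_c(a,S)\le2\alpha e^{\lambda_*|\bar G|}+1\le9<e^3 .$$
This contradicts (3). ∎

For networks satisfying (7), there is thus no conflict between recovering the Kalman filter and approaching the minimax total damage.

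### 4.2 Under attacks

The damage studied in [1] is the gap between the estimates with and without the attack. We bound its cumulative version, taking as reference the Kalman estimate $\hat x_{KF}$ computed from the unmanipulated measurements.

Stack the estimates over $k=1,\dots,T$. Then $\hat x_{KF}$ is an affine function of $\theta+\bar G$. Let $L$ be its linear part, so that $\|L\|$ is the $\ell_2$ gain of the Kalman filter from the whitened average.

**Theorem 4.** In the model of Section 4.1, let $\zeta\in(0,1)$. There is $c_0=c_0(\varepsilon,\zeta)$ such that the following hold under (7).

(i) For the rule with $b=(1+\zeta/2)b_\varepsilon$ and every $(p,m)$-sparse attack, with probability at least $1-\delta$,
$$|\hat x-\hat x_{KF}|\le(1+\zeta)\,b_\varepsilon\|L\| .$$
This holds conditionally on every state trajectory.

(ii) If $Q\succ0$, then for every estimator $\tilde x$ there are a state trajectory and a $(p,m)$-sparse attack such that, with probability at least $1/2-\delta$,
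$$|\tilde x-\hat x_{KF}|\ge(1-\zeta)\,b_\varepsilon\|L\| .$$

*Proof.* For $c_0$ large, $|\bar G|\le\zeta b_\varepsilon/2$ with probability at least $1-\delta/2$.

(i) We have $\hat x-\hat x_{KF}=L(\hat\theta-\theta-\bar G)$. Apply Theorem 1 with $\delta/2$.

(ii) Since $Q\succ0$, the possible values of $\theta$ form the subspace $\mathcal V=(\operatorname{range}R^{-1/2}C)^T$, a product of $T$ copies. The filter uses each whitened average only after multiplying it by $C^\top R^{-1/2}$. Hence $L$ vanishes on $\mathcal V^\perp$.

If $L=0$ there is nothing to prove. Otherwise take a unit vector $u\in\mathcal V$ with $|Lu|=\|L\|$, and two trajectories with $\theta_1-\theta_0=(2-\zeta)b_\varepsilon u$. Apply Theorem 2 with $t_h$ equal to the filter output for the input $\theta_h$. It gives $|\tilde x-t_h|\ge(1-\zeta/2)b_\varepsilon\|L\|$ with probability at least $1/2-\delta/2$. Finally, $|\hat x_{KF}-t_h|\le\|L\|\,|\bar G|$. ∎

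For a process disturbance of bounded energy, the minimax error about the state itself can also be determined. Let $x(0)=0$ and $w(k)=Q^{1/2}\xi(k)$ with $Q\ne0$, where the stacked vector $\xi$ is unknown and satisfies $|\xi|\le W$ for a given $W>0$. Write $x=(x(1),\dots,x(T))=\Gamma\xi$ and $\theta=O\xi$, and define
$$\omega=\max\{|\Gamma\xi|:\ |\xi|\le W,\ |O\xi|\le b_\varepsilon\}.$$
The passage from an energy bound to a linear filter below is classical optimal recovery [17] and $H_\infty$ filtering. Theorem 1 supplies the energy bound causally.

**Theorem 5.** In this model, let $\zeta\in(0,1)$. There is $c_0=c_0(\varepsilon,\zeta)$ such that the following hold under (7).

(i) The rule with $b=\sqrt{1+\zeta}\,b_\varepsilon$, followed by a suitable causal linear filter, achieves $|\hat x-x|\le(1+\zeta)\omega$ with probability at least $1-\delta$, for every $|\xi|\le W$ and every $(p,m)$-sparse attack.

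(ii) Every estimator has error at least $(1-\zeta)\omega$ with probability at least $1/2-\delta$, for some $|\xi|\le W$ and some $(p,m)$-sparse attack.

*Proof.* (i) Consider the semidefinite program
$$\max\{\operatorname{tr}(\Gamma^\top\Gamma X):\ X\succeq0,\ \operatorname{tr}X\le W^2,\ \operatorname{tr}(O^\top OX)\le b_\varepsilon^2\}.$$
It has a compact feasible set and two linear constraints, so it has an optimizer of rank at most one [18]. Its value is therefore $\omega^2>0$. It is strictly feasible, so duality gives $\mu_1,\mu_2>0$ with $\mu_1W^2+\mu_2b_\varepsilon^2\le(1+\zeta)\omega^2$ and
$$|\Gamma\xi|^2\le\mu_1|\xi|^2+\mu_2|O\xi|^2\quad\text{for all }\xi. \tag{8}$$
Let $\Gamma_k$ and $O_k$ consist of the rows for times up to $k$. The plant is time invariant and starts at rest. Delaying $\xi$ by $T-k$ steps thus shows that (8) also holds with $(\Gamma_k,O_k)$ in place of $(\Gamma,O)$.

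Give pairs $(\xi,e)$ the squared norm $\mu_1|\xi|^2+\mu_2|e|^2$. Put $H(\xi,e)=O\xi+e$, and let $H_k$ consist of its rows for times up to $k$. We use Arveson's distance formula [19]. It states that if the lower block triangle of a matrix may be chosen freely, the least possible norm is the largest norm of an upper right corner made of fixed blocks.

Orthonormalize the rows of $H$ in time order and complete them to a basis. In this basis the formula gives
$$\min_{F\text{ causal}}\big\|[\Gamma\ \ 0]-FH\big\|=\max_k\big\|[\Gamma_k\ \ 0]\big|_{\ker H_k}\big\| .$$
On $\ker H_k$ we have $|e|\ge|O_k\xi|$, so the right side is at most $1$ by (8) for $(\Gamma_k,O_k)$.

Take a minimizer $F$, and put $\hat x=F\hat\theta$ and $e=\hat\theta-\theta$. On the event of Theorem 1,
$$|\hat x-x|^2\le\mu_1W^2+\mu_2(1+\zeta)b_\varepsilon^2\le(1+\zeta)^2\omega^2 .$$

(ii) Let $\xi^*$ attain $\omega$. Apply Theorem 2 to the disturbances $\pm(1-\zeta)\xi^*$, with $b=(1-\zeta)b_\varepsilon$ and the two state sequences as targets. ∎

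## 5. Numerical Example

We evaluate the formulas in the limit $m\to\infty$; no simulation is involved. As a benchmark, take the entrywise median of the whitened readings at each step. If all attacked sensors report very large values, every entry is biased by $b_\varepsilon$, and $J_T$ tends to $lT\,b_\varepsilon^2$. By Theorems 1 and 2, the minimax total damage is $b_\varepsilon^2$. For $l=2$ and $T=50$ the values are as follows.

| $\varepsilon$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| Minimax total damage $b_\varepsilon^2$ | 0.0195 | 0.102 | 0.320 | 0.936 |
| Stepwise median | 1.95 | 10.2 | 32.0 | 93.6 |

The estimator of [1] can also be displaced at every step. Its scalar loss, with penalty parameter $\lambda$, has a $2$-Lipschitz derivative that saturates at $\lambda$. Sending $p$ local estimates to $+\infty$ therefore moves each coordinate by at least $p\lambda/(2(m-p))$ from the value given by the benign sensors alone. For fixed $\lambda$, the sum of the squared displacements grows at least linearly in $T$.

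## 6. Concluding Remarks

We considered homogeneous Gaussian sensors with known covariance and a fixed attacked set of known maximal fraction $\varepsilon<1/2$. When the number of sensors is large compared with $lT$, the minimax total damage is $b_\varepsilon^2$. This value does not depend on the horizon or the output dimension, and it is the same for causal and noncausal estimators. It is approached by a rule that reproduces the Kalman filter with high probability when there is no attack.

The rule stores the sensor records and checks a continuum of tests, and we have given no efficient implementation. The constant $c_0$ has not been optimized, and our bound on it diverges as $b\downarrow b_\varepsilon$. It remains open whether the same sharp bound can be reached causally in polynomial time, or without knowing $\varepsilon$, and what replaces it for heterogeneous sensors.
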